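# The last iterate of inexact partial inverse and hybrid proximal methods. Sharp rates under a fixed relative error.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid proximal extragradient (HPE) method, and the inexact partial inverse methods derived from it, solve each subproblem up to a relative tolerance $\sigma$ that may stay fixed. We determine how this affects the last iterate. For solvable maximal monotone problems in Hilbert space, unit stepsizes and the HPE test with $0<\sigma<1$, the worst-case squared residual after $N$ iterations has exact order $N^{-(1-\sigma^2)}$. Thus the last iterate always has a polynomial rate, but every positive tolerance makes its worst case slower than the order $1/N$ of the exact method and of the best iterate. For the test of Burachik, Sagastizábal and Scheimberg we find the exact exponent for $0<\sigma<1/\sqrt5$; from $1/\sqrt5$ on, that method need not converge. The upper bounds allow $\varepsilon$-enlargements and are independent of the dimension. The lower bounds hold for a pair of linear subspaces of $\mathbb R^{2N+6}$, with suitably chosen admissible errors. As consequences, nonincreasing admissible tolerances $\sigma_k$ preserve the worst-case order $1/N$ if and only if $\sigma_k^2\log k$ is bounded, and on solvable problems the HPE method converges weakly for all bounded stepsizes whose squares have infinite sum.

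**Keywords.** partial inverse, hybrid proximal extragradient method, relative error, enlargement, last iterate, worst-case complexity.

**AMS Subject Classification:** 47H05, 65K05, 90C25, 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, $T$ a maximal monotone operator on $H$, and $A$ a closed subspace. We study the problem

$$\text{find } (x,y)\in A\times A^\perp \text{ with } y\in T(x). \tag{1}$$

It covers the optimality conditions for minimization over a subspace and, in a product space, the search for a zero of a sum of operators. The subscripts $A$ and $A^\perp$ will denote orthogonal projections.

Spingarn's method of partial inverses [16] and its inexact versions have a common form. Given $(x^k,y^k)\in A\times A^\perp$, one computes $\tilde y^k\in T^{\varepsilon_k}(\tilde x^k)$, where $T^\varepsilon$ is the enlargement of [3], and sets

$$x^{k+1}=x^k-\tilde y^k_A,\qquad y^{k+1}=y^k-\tilde x^k_{A^\perp}. \tag{2}$$

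The error of the step is $\mathcal E_k:=\|\tilde x^k+\tilde y^k-x^k-y^k\|^2+2\varepsilon_k$, and the exact method has $\mathcal E_k=0$. Burachik, Sagastizábal and Scheimberg [4], using a criterion of [15], accept the step when

$$\mathcal E_k\le\sigma^2\big(\|\tilde x^k-x^k\|^2+\|\tilde y^k-y^k\|^2\big). \tag{S}$$

This test separates over the blocks of a product space. Alves and Lima [1] use the stronger test

$$\mathcal E_k\le\sigma^2\big(\|\tilde x^k_A-x^k\|^2+\|\tilde y^k_{A^\perp}-y^k\|^2\big). \tag{H}$$

When $A=H$, (2) with (H) is the HPE method of Solodov and Svaiter [14].

The purpose of these tests is to let $\sigma$ stay fixed. It is then natural to ask whether the iterates are as good as those of the exact method. We measure them by the residual

$$r_k:=\|x^k-(I+T)^{-1}(x^k+y^k)\|, \tag{3}$$

which vanishes precisely at solutions. Let $R$ be the distance from $(x^0,y^0)$ to the solution set of (1), assumed nonempty.

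For the exact method, $r_k$ is nonincreasing and $r_N^2=O(R^2/N)$. This is due to Brézis and Lions [2], and the order is sharp [9]. It persists under absolute errors that satisfy a weighted summability condition [10]. Under relative errors $r_k$ may increase. The complexity results of Monteiro and Svaiter [12], and their versions for (1) in [1], bound either the best of the first $N$ iterates or an average. Recent relative error schemes such as [6, 11] obtain linear rates under additional regularity. To our knowledge, no rate has been proved for the last iterate of (2), or of the general HPE method, assuming only maximal monotonicity and solvability.

We prove such a rate and show that it is exact. Let $\mathcal W_N$ be the supremum of $r_N^2/R^2$ over all solvable problems, all starting points with $R>0$, and all runs allowed by the test. For (H) with $0<\sigma<1$, and for (S) with $0<\sigma<1/\sqrt5$, we show that

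$$\frac{\gamma^4}{50}\,N^{-\gamma}\ \le\ \mathcal W_N\ \le\ 6\,N^{-\gamma}\qquad\text{for all }N\ge1, \tag{4}$$

where

$$\gamma=1-\sigma^2\ \text{ for (H)},\qquad \gamma=\frac{1-2b}{1-b^2},\quad b=\frac12\left(1-\sqrt{\frac{1-5\sigma^2}{1-\sigma^2}}\right)\ \text{ for (S)}. \tag{5}$$

In both cases $0<\gamma<1$. The tolerance affects only the constant in the bound for the best iterate, but it determines the exponent for the last one.

The upper bound comes from a potential defined on the enlargement of the operator. Its comparison point moves by convex combinations, a device that Zamani and Glineur [18] used for the last iterate of subgradient methods. Here the combinations are handled by the transportation formula of [5]. The lower bound uses plane rotations, as does the exact case [9]. We couple many rotations through the errors, which transfer energy from slow rotations to faster ones.

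In Section 2 we bring both tests to one form. Section 3 introduces the potential, and Section 4 proves (4). Section 5 treats parallel splitting, varying tolerances and stepsizes, and related methods.

## 2 Acceptance tests for the partial inverse

For a maximal monotone operator $G$ and $\varepsilon\ge0$, the enlargement is

$$G^\varepsilon(u):=\{v:\ \langle v-v',u-u'\rangle\ge-\varepsilon\ \text{ whenever } v'\in G(u')\}.$$

From now on $G$ is the partial inverse $T_A$. Its graph consists of the pairs $(x_A+y_{A^\perp},\,y_A+x_{A^\perp})$ with $y\in T(x)$. It is maximal monotone [16, Proposition 2.1], and its zeros are the sums $x+y$ with $(x,y)$ solving (1). The same exchange of components maps the graph of $T^\varepsilon$ onto that of $G^\varepsilon$ [4, Lemma 3.1]. Since $T_H=T$, every maximal monotone operator occurs as some $G$.

Put $z^k=x^k+y^k$, $\tilde z^k=\tilde x^k_A+\tilde y^k_{A^\perp}$ and $w^k=\tilde y^k_A+\tilde x^k_{A^\perp}$. Then (2) is the case $c_k\equiv1$ of

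$$w^k\in G^{\varepsilon_k}(\tilde z^k),\qquad z^{k+1}=z^k-c_kw^k. \tag{6}$$

Write $d^k:=\tilde z^k-z^k$ and drop the index. By orthogonality, (S) reads

$$\|w+d\|^2+2\varepsilon\le\sigma^2(\|w\|^2+\|d\|^2),$$

and (H) is the case $c=1$ of the HPE test

$$\|cw+d\|^2+2c\varepsilon\le\sigma^2\|d\|^2. \tag{7}$$

For $t>0$ let $\operatorname{res}_t(z):=\|z-(I+tG)^{-1}z\|$. If $\hat x=(I+T)^{-1}z^k$ and $\hat y=z^k-\hat x$, then $\operatorname{res}_1(z^k)=\|\hat y_A+\hat x_{A^\perp}\|$ and $\hat y_A=x^k-\hat x_A$. Hence $\operatorname{res}_1(z^k)=r_k$.

We shall work with the following condition, in which $b\ge0$ and $\kappa>0$:

$$2c\big(\langle w,d\rangle+\varepsilon\big)+c^2\|w\|^2+\kappa\|e\|^2\le0,\qquad e:=d+bw. \tag{8}$$

**Proposition 2.1** *(i) For $0\le\sigma<1$, test (7) is (8) with $b=0$ and $\kappa=1-\sigma^2$.*

*(ii) For $0\le\sigma<1/\sqrt5$, test (S) implies (8) with $c=1$, with $b\in[0,1/2)$ as in (5), and with $\kappa=1/(1-b^2)$. The two conditions are equivalent when $\varepsilon=0$.*

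*In both cases $\gamma=\kappa h$, where $h:=1-2b$.*

*Proof.* For (i), expand the square in (7). For (ii), note that $1+b-b^2=1/(1-\sigma^2)$. Thus $\nu:=1+\kappa b$ satisfies $\nu\ge1$ and $\nu(1-\sigma^2)=\kappa$. Multiplied by $\nu$, test (S) becomes

$$\kappa(\|w\|^2+\|d\|^2)+2\nu\langle w,d\rangle+2\nu\varepsilon\le0.$$

Since $1+\kappa b^2=\kappa$, condition (8) is the same inequality with $2\varepsilon$ in place of $2\nu\varepsilon$. $\square$

If $0\in G(z^*)$, then $\langle w,\tilde z-z^*\rangle\ge-\varepsilon$. Together with (8), this gives the usual inequality for $z^+=z-cw$:

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\kappa\|e\|^2. \tag{9}$$

**Remark 2.2** Convergence under (S) is stated in [4, Theorem 4.4] for all tolerances bounded away from one. The restriction $\sigma<1/\sqrt5$, which appears in [1], is however necessary. Take $A=H=\mathbb R$, $T=\partial|\cdot|$ and $x^0=1/2$. If $\sigma^2\ge1/5$, the choice $\tilde x^k=0$, $\tilde y^k=2x^k$, $\varepsilon_k=0$ satisfies (S) and gives $x^{k+1}=-x^k$.

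## 3 A potential defined on the enlargement

We need two properties of enlargements. The first is the transportation formula of [5].

**Lemma 3.1** *(i) Let $v_j\in G^{E_j}(u_j)$ and $\theta_j\ge0$ for $j=1,2$, with $\theta_1+\theta_2=1$. Set $\bar u=\sum\theta_ju_j$ and $\bar v=\sum\theta_jv_j$. For any $z\in H$, define $\bar E$ by*

$$\bar E+\langle\bar v,\bar u-z\rangle=\sum_j\theta_j\big(E_j+\langle v_j,u_j-z\rangle\big). \tag{10}$$

*Then $\bar E\ge0$ and $\bar v\in G^{\bar E}(\bar u)$.*

*(ii) If $v\in G^E(u)$, then $\operatorname{res}_t(z)^2\le\|u-z\|^2+t^2\|v\|^2+2tE$ for all $z\in H$ and $t>0$.*

*Proof.* For $v'\in G(u')$ we have

$$\bar E+\langle\bar v-v',\bar u-u'\rangle=\sum_j\theta_j\big(E_j+\langle v_j-v',u_j-u'\rangle\big)\ge0.$$

If $\bar E$ were negative, maximality would give $\bar v\in G(\bar u)$, and the choice $(u',v')=(\bar u,\bar v)$ would contradict this inequality. This proves (i).

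For (ii), let $r=z-(I+tG)^{-1}z$ and $p=u-z$. As $r/t\in G(z-r)$, we have $\langle tv-r,p+r\rangle\ge-tE$. Therefore

$$\|r\|^2\le\langle r,tv-p\rangle+t\langle v,p\rangle+tE\le\tfrac12\|r\|^2+\tfrac12\big(\|p\|^2+t^2\|v\|^2\big)+tE.\qquad\square$$

Fix $b\ge0$. Given $S>0$, a *certificate at level $S$* is a quadruple $(u,v,E,a)$ with

$$v\in G^E(u),\qquad a>0,\qquad a(a+2b)<S.$$

Its *value at $z$* is

$$L:=S\left(\frac{2E}{a}+\|v\|^2+\frac{\|p-(a+b)v\|^2}{S-a(a+2b)}\right),\qquad p:=u-z. \tag{11}$$

The potential $\Phi(z,S)$ is the infimum of these values over all certificates at level $S$.

A second expression for $L$ will be useful. Put $\tau=S/a$ and $\Delta=\tau(\tau-2b)-S$. Then $S-a(a+2b)=S\Delta/\tau^2$, so the condition $a(a+2b)<S$ means $\Delta>0$. Moreover,

$$p-(a+b)v=\big(p-(\tau-b)v\big)+(\Delta/\tau)v.$$

Expanding the square in (11) gives

$$L=2\tau\big(E+\langle v,p\rangle\big)-\tau^2\|v\|^2+\frac{\tau^2}{\Delta}\|p-(\tau-b)v\|^2. \tag{12}$$

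The next lemma compares the potential with the distance to a solution and with the residual.

**Lemma 3.2** *(i) If $v\in G(u)$, then $\Phi(z,S)\le\|u-z-bv\|^2+S\|v\|^2$.*

*(ii) If $t>b$, then $\displaystyle\operatorname{res}_t(z)^2\le\frac{2t^2}{t^2-b^2}\,\Phi(z,t^2-b^2)$.*

*Proof.* For (i), take $E=0$ and let $a\downarrow0$ in (11).

For (ii), take a certificate at level $S=t^2-b^2$. Then $S-a(a+2b)=t^2-(a+b)^2$, and in particular $a<t$. By the Cauchy–Schwarz inequality,

$$\|p\|^2\le t^2\left(\|v\|^2+\frac{\|p-(a+b)v\|^2}{t^2-(a+b)^2}\right)\le\frac{t^2L}{S}.$$

Also $t^2\|v\|^2+2tE\le t^2(\|v\|^2+2E/a)\le t^2L/S$. Add these inequalities and apply Lemma 3.1(ii). $\square$

The main step is to show that an inexact iteration contracts the potential, provided that the level is lowered by $c^2/\kappa$.

**Lemma 3.3** *Let $c>0$, and let $w\in G^\varepsilon(z+d)$ satisfy (8). Set $z^+=z-cw$ and $\mu=c(c-2b)$. If $S>c^2/\kappa\ge\mu$, then*

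$$\Phi\big(z^+,\,S-c^2/\kappa\big)\le\Big(1-\frac{\mu}{S}\Big)\,\Phi(z,S).$$

*Proof.* Let $(u,v,E,a)$ be a certificate at level $S$, with value $L$ at $z$. Put $S^+=S-c^2/\kappa$ and

$$\rho:=\frac{S-\mu}{a+c},\qquad \tau:=\rho+c,\qquad \lambda:=\tau-2b-a.$$

Using $\rho(a+c)=S-c(c-2b)$, we obtain

$$\lambda(a+c)=S-a(a+2b),\qquad \rho\lambda=\tau(\tau-2b)-S. \tag{13}$$

Thus $\rho>0$, $\lambda>0$, and

$$\Delta:=\tau(\tau-2b)-S^+=\rho\lambda+c^2/\kappa>0.$$

Apply Lemma 3.1(i) to $(u,v,E)$ and $(z+d,w,\varepsilon)$, with weights $\rho/\tau$ and $c/\tau$, and call the result $(u^+,v^+,E^+)$. With $a^+:=S^+/\tau$, this is a certificate at level $S^+$. We estimate its value $L^+$ at $z^+$ by means of (12).

Write $p=u-z$ and $p^+=u^+-z^+$, and let $F=E+\langle v,p\rangle$ and $F^+=E^++\langle v^+,p^+\rangle$. Since $\tau v^+=\rho v+cw$, relations (10) and (8) yield

$$\begin{aligned}
2\tau F^+&=2\rho F+2c\big(\varepsilon+\langle w,d\rangle\big)+2\langle\rho v+cw,\,cw\rangle\\
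&\le2\rho F-\kappa\|e\|^2+2\rho c\langle v,w\rangle+c^2\|w\|^2\\
&=2\rho F-\kappa\|e\|^2+\tau^2\|v^+\|^2-\rho^2\|v\|^2.
\end{aligned} \tag{14}$$

Next let $\delta:=p-(\tau-b)v$. From $\tau p^+=\rho p+cd+\tau cw$ we get $\tau\big(p^+-(\tau-b)v^+\big)=\rho\delta+ce$. The Cauchy–Schwarz inequality gives

$$\frac{\tau^2}{\Delta}\|p^+-(\tau-b)v^+\|^2=\frac{\|\rho\delta+ce\|^2}{\rho\lambda+c^2/\kappa}\le\frac{\rho}{\lambda}\|\delta\|^2+\kappa\|e\|^2. \tag{15}$$

When (14) and (15) are inserted in (12), the terms in $e$ cancel:

$$L^+\le\rho\Big(2F-\rho\|v\|^2+\frac{\|\delta\|^2}{\lambda}\Big).$$

Finally, let $q:=p-(a+b)v$. Then $\delta=q-\lambda v$ and $F=E+\langle v,q\rangle+(a+b)\|v\|^2$. Since $2(a+b)+\lambda-\rho=a+c$, we find, using (13),

$$\begin{aligned}
L^+&\le\rho\Big(2E+(a+c)\|v\|^2+\frac{\|q\|^2}{\lambda}\Big)\\
&=(S-\mu)\Big(\frac{2E}{a+c}+\|v\|^2+\frac{\|q\|^2}{S-a(a+2b)}\Big)\le\Big(1-\frac\mu S\Big)L.
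\end{aligned}$$

The last inequality holds because $E\ge0$. Taking the infimum over certificates completes the proof. $\square$

## 4 The rate of the last iterate

In this section $c_k\equiv1$, and $b$, $\kappa$, $h$, $\gamma$ are the constants attached to the test by Proposition 2.1.

### 4.1 The upper bound

**Theorem 4.1** *Consider a run of (2) that satisfies (H) with $0\le\sigma<1$, or (S) with $0\le\sigma<1/\sqrt5$. For every $N\ge1$ and every pair $(u,v)$ with $v\in G(u)$,*

$$r_N^2\le6N^{-\gamma}\Big(\|u-z^0-bv\|^2+\frac{N+1}{\kappa}\|v\|^2\Big). \tag{16}$$

*In particular, if (1) has a solution, then $r_N^2\le6R^2N^{-\gamma}$.*

*Proof.* For $0\le k\le N$ let $S_k:=1-b^2+(N-k)/\kappa$. We have $\mu=h=\gamma/\kappa\le1/\kappa$, so Lemma 3.3 applies to step $k<N$ at level $S_k$. For both tests $1-b^2\le1/\kappa$, and hence $S_k\le(N-k+1)/\kappa$. It follows that

$$\prod_{k=0}^{N-1}\Big(1-\frac{\mu}{S_k}\Big)\le\exp\Big(-\gamma\sum_{j=2}^{N+1}\frac1j\Big)\le\Big(\frac{2}{N+2}\Big)^\gamma\le2N^{-\gamma}.$$

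Thus $\Phi(z^N,1-b^2)\le2N^{-\gamma}\Phi(z^0,S_0)$. Since $b<1/2$, Lemma 3.2(ii) gives $r_N^2\le\frac83\Phi(z^N,1-b^2)$. Now (16) follows from Lemma 3.2(i). For the last assertion, take $v=0$ and let $u$ be the zero of $G$ nearest to $z^0$. $\square$

**Remark 4.2** The quantities computed by the method obey the same rate. Let $M^2=\|w^N\|^2+\|d^N\|^2$ and $r=z^N-(I+G)^{-1}z^N$. Both tests imply (S), and $\langle w^N-r,d^N+r\rangle\ge-\varepsilon_N$. Therefore

$$(1-\sigma^2)M^2\le-2\big(\langle w^N,d^N\rangle+\varepsilon_N\big)\le2\langle w^N-d^N,r\rangle\le2\sqrt2\,Mr_N.$$

Also $2\varepsilon_N\le M^2$. For a solvable problem we conclude that $\|\tilde x^N_{A^\perp}\|^2+\|\tilde y^N_A\|^2+\varepsilon_N=O(R^2N^{-\gamma})$, with a constant that depends only on $\sigma$.

### 4.2 The lower bound

For a closed subspace $B$, let $N_B$ be its normal cone operator, whose graph is $B\times B^\perp$.

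**Theorem 4.3** *Consider (H) with $0<\sigma<1$, or (S) with $0<\sigma<1/\sqrt5$, and let $N\ge1$. There are subspaces $A$ and $B$ of $\mathbb R^{2N+6}$ such that (1) with $T=N_B$ has the unique solution $(0,0)$, and a run of (2) satisfying the test, with $\varepsilon_k\equiv0$ and $R>0$, for which*

$$r_N^2\ge\frac{\gamma^4}{50}\,R^2N^{-\gamma}.$$

*Proof.* Put $\alpha:=1-\gamma\in(0,1)$. We identify $\mathbb R^2$ with $\mathbb C$.

*Step 1. One rotation.* Let $A=\mathbb R$ and $B=\mathbb R(1+i\omega)$, where $\omega>0$. The partial inverse of $N_B$ is then $G(z)=i\omega z$. For $0<\xi\le h$, define $\omega>0$ and $\phi\in\mathbb C$ by

$$\omega^{-2}=h/\xi-b^2,\qquad 1/\phi=b+1/(i\omega).$$

Then $|\phi|^2=\xi/h$ and $\operatorname{Re}\phi=b|\phi|^2$, so that $|1-\phi|^2=1+\xi$. Since $\omega^2\ge\xi$,

$$\operatorname{res}_1(z)^2=\frac{\omega^2}{1+\omega^2}|z|^2\ge\frac{\xi}{1+\xi}|z|^2. \tag{17}$$

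Any sequence $z^0,\dots,z^N$ in $\mathbb C$ has the form (6), with $w^k=z^k-z^{k+1}$, $\tilde z^k=w^k/(i\omega)$ and $\varepsilon_k=0$. For this choice,

$$e^k=\big((1-\phi)z^k-z^{k+1}\big)/\phi.$$

As $\langle w^k,\tilde z^k\rangle=0$, the left side of (8) equals

$$D_k:=|z^{k+1}|^2-|z^k|^2+\frac{\gamma}{\xi}\big|(1-\phi)z^k-z^{k+1}\big|^2. \tag{18}$$

In an orthogonal sum of such planes, the quantities $D_k$, $|z^0|^2$ and $\operatorname{res}_1(z^N)^2$ add. By Proposition 2.1, the test holds at step $k$ exactly when the sum of the $D_k$ is nonpositive.

*Step 2. A family of sequences.* Let $\xi_0:=h/(2N)$. For $\xi\in[\xi_0,h]$, consider the sequence and the weight

$$z^k(\xi):=\xi^{-1/2}(1-\phi)^k\big(\gamma+(N-k)\xi\big),\qquad \pi(\xi):=\xi^{\alpha-1}(1+\xi)^{-N-1-\alpha}.$$

Fix $k<N$ and put $m=N-k-1$. The last term of (18) is $\gamma(1+\xi)^{k+1}$, and hence

$$D_k(\xi)=(1+\xi)^k\big(m^2\xi^2-\alpha(2m+1)\xi-\alpha\gamma\big).$$

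The function $V(\xi):=\xi^\alpha(1+\xi)^{-m-1-\alpha}(\gamma+m\xi)$ satisfies $0\le V(\xi)\le\xi^\alpha$, and

$$-V'(\xi)=\xi^{\alpha-1}(1+\xi)^{-m-2-\alpha}\big(m^2\xi^2-\alpha(2m+1)\xi-\alpha\gamma+\xi\big)\ge D_k(\xi)\pi(\xi).$$

Consequently,

$$\int_{\xi_0}^hD_k\,\pi\,d\xi\le\xi_0^\alpha\qquad(0\le k<N). \tag{19}$$

From $(\gamma+N\xi)^2\le2(1+\xi)^{N+1}$ we obtain

$$\int_{\xi_0}^h|z^0|^2\,\pi\,d\xi\le2\int_{\xi_0}^\infty\xi^{-1-\gamma}\,d\xi=\frac{2\xi_0^{-\gamma}}{\gamma}. \tag{20}$$

From (17) and $h\le1$ we obtain

$$\int_{\xi_0}^h\operatorname{res}_1(z^N)^2\,\pi\,d\xi\ge\gamma^2\int_{\xi_0}^h\frac{\xi^{\alpha-1}}{(1+\xi)^{2+\alpha}}\,d\xi\ge\frac{\gamma^2}{8\alpha}\big(h^\alpha-\xi_0^\alpha\big). \tag{21}$$

These are $N+2$ integrals of continuous functions against one positive weight on a compact interval. By Carathéodory's theorem for cones, there are $N+2$ points $\xi_j\in[\xi_0,h]$ and weights $\pi_j\ge0$, $j=1,\dots,N+2$, that reproduce all of them. We take one plane for each $\xi_j$, carrying the sequence $\sqrt{\pi_j}\,z^k(\xi_j)$.

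*Step 3. Removing the excess in (19).* Add one more plane, with $\xi=\xi_0$. In this plane let $z^{k+1}=(1-\phi)z^k/(1+\xi_0)$, scaled so that $|z^N|^2=\xi_0^{-\gamma}/\alpha$. Then $|z^k|^2=(1+\xi_0)|z^{k+1}|^2$, and (18) gives

$$D_k=-\alpha\xi_0|z^{k+1}|^2\le-\xi_0^\alpha.$$

Together with (19), this shows that the run in the sum of the $N+3$ planes satisfies the test for all $k<N$. We continue it with exact steps.

Since $(1+\xi_0)^N\le2$, the last plane contributes at most $2\xi_0^{-\gamma}/\alpha$ to $\|z^0\|^2$. By (17), it contributes at least $\xi_0^\alpha/(2\alpha)$ to $r_N^2$. The only zero of $G$ is the origin. Hence (20) and (21) give

$$R^2\le2\xi_0^{-\gamma}\Big(\frac1\gamma+\frac1\alpha\Big)=\frac{2\xi_0^{-\gamma}}{\alpha\gamma},\qquad r_N^2\ge\frac{\gamma^2h^\alpha}{8\alpha}.$$

Therefore $r_N^2/R^2\ge\gamma^3h(2N)^{-\gamma}/16$. For both tests $h\ge3\gamma/4$, and the result follows. $\square$

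Theorems 4.1 and 4.3 prove (4).

### 4.3 Individual runs

The problem in Theorem 4.3 depends on $N$. In infinite dimension, the exponent is also sharp for a single problem and a single run.

**Theorem 4.4** *Let the test and the tolerance be as in Theorem 4.3.*

*(i) If (1) has a solution, every run satisfies $r_N^2=o(N^{-\gamma})$.*

*(ii) For every positive sequence $\beta_N\to0$, there are closed subspaces $A,B$ of $\ell^2$ and a run for $T=N_B$ such that $r_N^2\ge\beta_NN^{-\gamma}$ for infinitely many $N$.*

*Proof.* Condition (8) implies $h\|w\|^2+2\langle w,e\rangle+2\varepsilon\le0$. Hence

$$\|w\|\le2\|e\|/h,\qquad 2\varepsilon\le\|e\|^2/h,\qquad\|d\|\le\|e\|+b\|w\|. \tag{22}$$

By Lemma 3.1(ii), $r_k^2\le\|d^k\|^2+\|w^k\|^2+2\varepsilon_k$. So (9) and (22) give $\sum r_k^2<\infty$.

Apply (16) to the run started at an index $k<N$, with $u=(I+G)^{-1}z^k$ and $v=z^k-u$. This yields

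$$r_N^2\le C\,(N-k)^{1-\gamma}\,r_k^2, \tag{23}$$

where $C$ depends only on $\sigma$. Averaging over $\lfloor N/2\rfloor\le k<N$, we get $N^\gamma r_N^2\le2C\sum_{k\ge\lfloor N/2\rfloor}r_k^2$. This proves (i).

For (ii), choose $N_1<N_2<\cdots$ with $\sum_j\beta_{N_j}<\infty$. Take the run of Theorem 4.3 for each $N_j$, scaled so that $R_j^2=50\gamma^{-4}\beta_{N_j}$, and form the Hilbert direct sum. By (9) and (22), the iterates and the trial points have square summable components. The test is preserved by summation, and the $j$-th component alone gives $r_{N_j}^2\ge\beta_{N_j}N_j^{-\gamma}$. $\square$

## 5 Consequences for splitting methods

### 5.1 The parallel algorithm

Let $T_1,\dots,T_n$ be maximal monotone on $H$. To solve $0\in\sum_iT_i(x)$, the method split-sPIM($\varepsilon$) of [4] keeps a point $x^k$ and multipliers $y_i^k$ with sum zero. Independently for each $i$, it finds $\tilde y_i\in T_i^{\varepsilon_i}(\tilde x_i)$ with

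$$\|\tilde x_i+\tilde y_i-x^k-y_i^k\|^2+2\varepsilon_i\le\sigma^2\big(\|\tilde x_i-x^k\|^2+\|\tilde y_i-y_i^k\|^2\big). \tag{24}$$

It then sets $x^{k+1}=x^k-\frac1n\sum_j\tilde y_j$ and $y_i^{k+1}=y_i^k-\tilde x_i+\frac1n\sum_j\tilde x_j$.

**Corollary 5.1** *Let $0<\sigma<1/\sqrt5$, and let $\gamma$ be the exponent of (S). If $y_i^*\in T_i(x^*)$ and $\sum_iy_i^*=0$, then for all $N\ge1$*

$$\sum_{i=1}^n\big\|x^N-(I+T_i)^{-1}(x^N+y_i^N)\big\|^2\le6N^{-\gamma}\sum_{i=1}^n\big(\|x^0-x^*\|^2+\|y_i^0-y_i^*\|^2\big).$$

*For every $n$ and $N$ there is a run on $\mathbb R^{2N+6}$, not starting at a solution, for which the reverse inequality holds with $\gamma^4/50$ in place of $6$.*

*Proof.* By [4, Proposition 5.1], the method is an instance of (2) with test (S), for the product operator and the diagonal subspace of $H^n$. So Theorem 4.1 applies.

For the second assertion, let every $T_i$ be the linear operator $G$ built in Theorem 4.3. Take $x^k=z^k$, $y_i^k=0$, $\tilde x_i=\tilde z^k$, $\tilde y_i=w^k$ and $\varepsilon_i=0$. These choices satisfy (24) and the update rule. The two sums in the statement are then $nr_N^2$ and $nR^2$. $\square$

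### 5.2 Varying tolerances and stepsizes

We can now say how fast the tolerance must decrease if the last iterate is to keep the order of the exact method.

**Corollary 5.2** *Suppose that step $k$ of (2) uses the tolerance $\sigma_k$, where $(\sigma_k)$ is nonincreasing, with $\sigma_0<1$ for (H) and $\sigma_0<1/\sqrt5$ for (S). Then $\mathcal W_N=O(1/N)$ if and only if $\sup_k\sigma_k^2\log(k+1)<\infty$.*

*Proof.* For $\sigma>0$, the ratio $(1-\gamma(\sigma))/\sigma^2$ equals $1$ for (H). For (S) it equals

$$\frac{(2-b)(1+b-b^2)}{(1-b)(1-b^2)},$$

which lies between two positive constants for $0\le b\le1/2$. Also, $\gamma$ is bounded away from zero on $[0,\sigma_0]$.

If $\sigma_N>0$, the run of Theorem 4.3 with tolerance $\sigma_N$ is admissible. Thus $N\mathcal W_N\ge\gamma(\sigma_N)^4N^{1-\gamma(\sigma_N)}/50$, which proves necessity.

For sufficiency, apply Theorem 4.1 from the index $m=\lfloor N/2\rfloor$, with tolerance $\sigma_m$. By (9), the distance to the solution set has not increased. Hence $N\mathcal W_N\le12N^{1-\gamma(\sigma_m)}$, which is bounded. $\square$

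The weak convergence theorem of [14] requires stepsizes bounded away from zero. For the exact proximal method, the condition $\sum c_k^2=\infty$ is enough [2]. For bounded stepsizes it remains enough under a fixed relative error.

**Corollary 5.3** *Let (6) and (7) hold with $0\le\sigma<1$ and $0<c_k\le t$, and let $0\in G(z^*)$. Then*

$$\operatorname{res}_t(z^N)^2\le2\|z^0-z^*\|^2\Big(1+\frac1{2t^2}\sum_{k<N}c_k^2\Big)^{-(1-\sigma^2)}.$$

*If $\sum c_k^2=\infty$, then $(z^k)$ converges weakly to a zero of $G$.*

*Proof.* Here $b=0$ and $\kappa=\gamma=1-\sigma^2$. Let $\Gamma_k=\sum_{j=k}^{N-1}c_j^2$, and apply Lemma 3.3 at the levels $S_k=t^2+\Gamma_k/\gamma$. We have

$$\frac{c_k^2}{S_k}\ge\frac{\gamma c_k^2}{2t^2+\Gamma_{k+1}}\ge\gamma\log\frac{2t^2+\Gamma_k}{2t^2+\Gamma_{k+1}}.$$

Therefore $\prod_{k<N}(1-c_k^2/S_k)\le\big(1+\Gamma_0/(2t^2)\big)^{-\gamma}$, and Lemma 3.2 gives the estimate.

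If $\sum c_k^2=\infty$, then $\operatorname{res}_t(z^k)\to0$. The graph of $G$ is sequentially weak-strong closed, so every weak sequential cluster point of $(z^k)$ is a zero. Inequality (9) and Opial's lemma complete the proof. $\square$

The condition $\sum c_k^2=\infty$ cannot be weakened. For $G(z)=iz$ on $\mathbb C$, exact steps give $|z^N|^2=|z^0|^2\prod_{k<N}(1+c_k^2)^{-1}$.

### 5.3 Comparison with other methods

Test (S) can be used with any $\sigma<1$ if the unit step is replaced by the projection step of [15]. If $w=0$, the test shows that $z$ is a zero of $G$. Otherwise, take $z^+=z-cw$ with $c=-(\langle w,d\rangle+\varepsilon)/\|w\|^2$. With $s=1-\sigma^2$, test (S) gives

$$s(\|w\|^2+\|d\|^2)\le2c\|w\|^2\le2\|w\|\|d\|.$$

Hence $s/2\le c\le2/s$ and $c\|w\|\ge s\|d\|$. It follows that

$$\|cw+d\|^2+2c\varepsilon=\|d\|^2-c^2\|w\|^2\le(1-s^2)\|d\|^2.$$

For solvable problems, Corollary 5.3 then bounds $\operatorname{res}_{2/s}(z^N)^2$ by $O\big(N^{-(1-\sigma^2)^2}\big)$. We do not claim that this exponent is sharp.

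Our upper bounds apply to any algorithm whose steps satisfy (6) and (7) with bounded stepsizes. Tseng's forward-backward-forward method [17] and the extragradient method are examples, see [12]. The lower bound concerns arbitrary admissible errors, and a particular algorithm can do better. For the extragradient method, the squared residual of the last iterate is $O(1/N)$ [7, 8]. Those proofs rest on a nonincreasing residual, and the analysis of an extended Douglas–Rachford method in [13] rests on a uniform bound for its growth. Theorem 4.3 shows that neither property follows from the relative error test alone. What the test does guarantee is the polynomial growth bound (23).

Finally, the dimension of our examples grows with $N$. We do not know the worst-case exponent in a fixed finite dimension.

## References

[1] M. M. Alves and S. C. Lima. An inexact Spingarn's partial inverse method with applications to operator splitting and composite optimization. *J. Optim. Theory Appl.*, 175:818–847, 2017. arXiv:1610.09728.

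[2] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel J. Math.*, 29(4):329–345, 1978.

[3] R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.*, 5(2):159–180, 1997.

[4] R. S. Burachik, C. Sagastizábal, and S. Scheimberg. An inexact method of partial inverses. Application to splitting methods. Preprint.

[5] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, Dordrecht, 1999.

[6] E. L. Buscaglia, P. A. Lotito, and L. A. Parente. An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities. arXiv:2611.41470, 2026.

[7] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. In *Advances in Neural Information Processing Systems 35*, 2022.

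[8] E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *Proceedings of AISTATS*, 2022.

[9] G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.*, 30(3):1905–1921, 2020.

[10] J. Liang, J. Fadili, and G. Peyré. Convergence rates with inexact non-expansive operators. *Math. Program.*, 159:403–434, 2016.

[11] R. T. Marcavillaca and F. Roldán. Inexact warped resolvent iterations. arXiv:2606.15426, 2026.

[12] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 20(6):2755–2787, 2010.

[13] M. Santamaria. Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137, 2026.

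[14] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7(4):323–345, 1999.

[15] M. V. Solodov and B. F. Svaiter. A unified framework for some inexact proximal point algorithms. *Numer. Funct. Anal. Optim.*, 22, 2001.

[16] J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10(3):247–265, 1983.

[17] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 38(2):431–446, 2000.

[18] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
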